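# STRONG CONVERGENCE OF ALTERNATING RESOLVENTS WITHOUT UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the anchored method of alternating resolvents converges strongly for two m-accretive operators with a common zero in every reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. It suffices that the anchor weights tend to zero and have divergent sum, that the accumulated errors vanish, and that the step sizes are bounded away from zero. Conversely, strict convexity and smoothness of the space are necessary for convergence under these conditions, even for bounded linear operators. In particular, a uniformly smooth space has this convergence property if and only if it is strictly convex. Under recurrence and density conditions, the proof also covers countably many operators and occasional small steps.

*2020 Mathematics Subject Classification.* 47J25, 47H06, 47H09, 46B20.

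*Key words and phrases.* Accretive operator, alternating resolvents, Halpern iteration, strictly convex space, invariant measure.

## 1. Introduction

A classical way to look for a common point of two intersecting closed convex sets in a Hilbert space is to project onto them in turn. The iterates converge weakly (Bregman [5]), but they need not converge in norm (Hundal [9]). Since projections are resolvents of normal cones, the same difficulty arises when resolvents $J^A_\beta=(I+\beta A)^{-1}$ are alternated in order to

$$\text{find } x\in F:=A^{-1}(0)\cap B^{-1}(0). \tag{1}$$

To restore norm convergence, Boikanyo and Moroşanu [3] used an anchor $u$ and studied the scheme

$$x_{2n+1}=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}+e_n\big),\qquad n\ge0, \tag{2}$$

$$x_{2n}=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)x_{2n-1}+e_n'\big),\qquad n\ge1, \tag{3}$$

with weights satisfying

$$\alpha_n,\lambda_n\in(0,1),\qquad \alpha_n\to0,\qquad\lambda_n\to0,\qquad\sum_n(\alpha_n+\lambda_n)=\infty. \tag{4}$$

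For maximal monotone operators in a Hilbert space with $F\neq\emptyset$, they proved that $x_n\to P_Fu$. They assumed that the steps $\beta_n,\mu_n$ are bounded away from zero, that $\beta_{n+1}/\beta_n\to1$ and $\mu_{n+1}/\mu_n\to1$, and that the errors satisfy one of fourteen conditions. They removed the two ratio conditions in [4], and Dinis and Pinto [8] gave quantitative versions of both results. Sulaver [12] recently treated a vanishing step size in a related Hilbert space scheme.

In Banach spaces the natural operators are accretive; see Kim and Tuyen [10] for alternating resolvents in that setting. The closest results known to us for freely varying steps are those of Aoyama and Toyoda. They treat one operator in a uniformly convex space with a uniformly Gâteaux differentiable norm [1], and strongly nonexpansive sequences of maps [2, Theorem 3.1]. Resolvents are strongly nonexpansive in uniformly convex spaces, but they need not be so in strictly convex ones (Remark 11). In strictly convex spaces, Zegeye and Shahzad [15] obtained common zeros by iterating one fixed average of resolvents; see also the viscosity scheme of Chen and Fan [7].

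Our aim is to determine how much convexity the method (2), (3) needs. We prove the following.

* Let the space be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm, and let $A,B$ be m-accretive with $F\ne\emptyset$. Under (4), the method converges strongly whenever the accumulated errors vanish and the steps are bounded away from zero. More generally, small steps may occur if they are rare in the sense of Banach density (Theorem 7). This follows from a result for countable families of operators (Theorem 6).
* In every Banach space that is not strictly convex, or not smooth, the method fails for some bounded linear m-accretive operators and some weights satisfying (4), with unit steps and no errors (Theorem 8).

These results identify exactly the uniformly smooth spaces, and the finite-dimensional spaces, in which the method always converges (Corollary 9). The main gain over earlier work concerns the geometry of the space. Step sizes that tend to zero are not covered.

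The usual proofs show that a resolvent step which barely decreases the distance to a zero must be short. That implication fails without uniform convexity. We instead attach a penalized asymptotic center to each ultrafilter limit of the iterates. The associated minimum value does not increase along the iteration, and an invariant measure makes it exactly constant along some limiting orbit. Once there is exact equality, strict convexity is enough. The use of asymptotic centers goes back to the optimization method of Reich [11] and Takahashi and Ueda [14].

## 2. Preliminary Results

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty, closed and convex. The standard facts recalled below can be found in [13].

The space $X$ is *strictly convex* if its unit sphere contains no nontrivial segment. In that case $\|\cdot\|^2$ is a strictly convex function. The space is *smooth* if for each $x$ there is exactly one $j(x)\in X^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. In a smooth space,

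$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{5}$$

The norm is *uniformly Gâteaux differentiable* if, for each $h$, the limit of $(\|x+th\|-\|x\|)/t$ as $t\to0$ exists uniformly for $\|x\|=1$. Then $X$ is smooth and

$$x\mapsto\langle h,j(x)\rangle\ \text{ is uniformly continuous on bounded sets, for each }h\in X. \tag{6}$$

Uniformly smooth spaces are reflexive and have uniformly Gâteaux differentiable norms. Our convergence results use the hypothesis

**(H)** $X$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.

An operator $A:D(A)\subset X\to2^X$ is *accretive* if $\|x-x'\|\le\|x-x'+\gamma(y-y')\|$ whenever $y\in Ax$, $y'\in Ax'$ and $\gamma>0$. In a smooth space this is equivalent to $\langle y-y',j(x-x')\rangle\ge0$. We say that $A$ satisfies the *range condition on $C$* if

$$D(A)\subset C\subset R(I+\gamma A)\quad\text{for all }\gamma>0.$$

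An accretive operator satisfying the range condition on $X$ is *m-accretive*. In Hilbert spaces these are the maximal monotone operators.

Let $A$ be accretive and satisfy the range condition on $C$. Its resolvent $J_\gamma=J^A_\gamma$ is nonexpansive on $R(I+\gamma A)$, maps $C$ into $C$, and has fixed point set $A^{-1}(0)$. The resolvent identity gives

$$\|J_\delta z-J_\gamma z\|\le|1-\delta/\gamma|\,\|z-J_\gamma z\|\qquad(z\in C,\ \gamma,\delta>0). \tag{7}$$

If $X$ is smooth and $p\in A^{-1}(0)$, accretivity gives $\langle z-J_\gamma z,j(J_\gamma z-p)\rangle\ge0$, that is,

$$\|J_\gamma z-p\|^2\le\langle z-p,j(J_\gamma z-p)\rangle. \tag{8}$$

We write $\mathbb N^*$ for the compact Hausdorff space of free ultrafilters on $\mathbb N$. For each bounded real sequence $(t_n)$, the function $\omega\mapsto\lim_\omega t_n$ is continuous on $\mathbb N^*$. The backward shift induces a continuous map $\sigma:\mathbb N^*\to\mathbb N^*$, determined by

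$$\lim\nolimits_{\sigma\omega}t_n=\lim\nolimits_\omega t_{n-1}.$$

The *upper Banach density* of $E\subset\mathbb N$ is

$$d^*(E)=\limsup_{L\to\infty}\ \sup_n\frac{|E\cap[n,n+L)|}{L}.$$

It is unchanged by translating $E$.

**Lemma 1.** *Let $X$ be smooth and strictly convex. If $\|y\|\le\|x\|$ and $\|x\|^2\le\langle y,j(x)\rangle$, then $y=x$.*

*Proof.* We may assume $x\ne0$. From $\langle x+y,j(x)\rangle\ge2\|x\|^2$ we get $\|x+y\|\ge2\|x\|$. Hence $x$, $y$ and their midpoint have the same norm, and so $x=y$. □

The next lemma is a known variant of the theorems of Reich [11] and Takahashi and Ueda [14]. We include the argument for completeness.

**Lemma 2.** *Assume* (H). *Let $A$ be accretive, satisfy the range condition on $C$, and have a zero. For each $z\in C$, $J_\gamma z$ converges strongly as $\gamma\to\infty$ to the unique $q\in A^{-1}(0)$ such that $\langle z-q,j(p-q)\rangle\le0$ for all $p\in A^{-1}(0)$.*

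*Proof.* If $q$ and $q'$ both have the stated property, adding their inequalities gives $\|q-q'\|^2\le0$.

Let $\gamma_n\to\infty$ and $w_n=J_{\gamma_n}z$. This sequence is bounded, and $\|w_n-J_1w_n\|\le\|z-w_n\|/\gamma_n\to0$. Fix $\omega\in\mathbb N^*$ and put $\varphi(y)=\lim_\omega\|w_n-y\|^2$ for $y\in C$. The function $\varphi$ is continuous, convex and coercive, and $\varphi(J_1y)\le\varphi(y)$. Its minimizers therefore form a nonempty, closed, convex, $J_1$-invariant set. This set has a unique point $q$ nearest to a given zero of $A$. Nonexpansivity forces $J_1q=q$.

By minimality and (5), for $0<t<1$,

$$0\le\varphi(q+t(z-q))-\varphi(q)\le-2t\lim\nolimits_\omega\langle z-q,j(w_n-q-t(z-q))\rangle.$$

Dividing by $t$ and using (6), we find $\lim_\omega\langle z-q,j(w_n-q)\rangle\le0$. By (8), a subsequence of $(w_n)$ converges strongly to $q$. Passing to the limit in $\langle z-w_n,j(w_n-p)\rangle\ge0$ shows that $q$ has the stated property. Uniqueness now gives convergence of the whole curve. □

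The averaging device in the following proof is due to Bruck [6].

**Lemma 3.** *Assume* (H). *Let $(A_i)$ be a finite or countable family of accretive operators satisfying the range condition on $C$, with $F=\bigcap_iA_i^{-1}(0)\ne\emptyset$. For each $u\in C$ there is a unique $q=:Q_Fu\in F$ such that*

$$\langle u-q,j(p-q)\rangle\le0\quad\text{for all }p\in F. \tag{9}$$

*Proof.* Choose $c_i>0$ with $\sum_ic_i=1$. As $F\neq\emptyset$, the formula $T=\sum_ic_iJ_1^{A_i}$ defines a nonexpansive self-map of $C$, and $T$ fixes each point of $F$. If $Tz=z$ and $p\in F$, then

$$\|z-p\|^2=\sum_ic_i\langle J_1^{A_i}z-p,j(z-p)\rangle.$$

Each pairing is at most $\|z-p\|^2$, so each equals $\|z-p\|^2$. Lemma 1 gives $J_1^{A_i}z=z$ for all $i$. Thus $\operatorname{Fix}T=F$.

The operator $I-T$, with domain $C$, is accretive. It satisfies the range condition by the contraction principle, so Lemma 2 applies to it. □

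In a Hilbert space, $Q_F$ is the metric projection $P_F$. We also need one lemma on real sequences and one on invariant measures.

**Lemma 4.** *Let $(s_n)$ and $(b_n)$ be bounded real sequences with $s_n\ge0$. Let $a_n\in[0,1]$ satisfy $a_n\to0$ and $\sum a_n=\infty$. Suppose that*

$$s_{n+1}\le(1-a_n)s_n+a_n(2b_n+\varepsilon_n),\qquad\varepsilon_n\to0.$$

*If $\tau:=\limsup s_n>0$, there are $n_k\to\infty$ with $s_{n_k}\to\tau$ and $b_{n_k}\ge\tau/4$.*

*Proof.* Otherwise there is $\eta\in(0,\tau/4)$ such that, for large $n$, the inequality $s_n>\tau-\eta$ implies $b_n<\tau/4$. Hence there is $N$ such that, for $n\ge N$,

$$s_n>\tau-\eta\ \Longrightarrow\ s_{n+1}\le s_n-\tau a_n/8,$$

$$s_n\le\tau-\eta\ \Longrightarrow\ s_{n+1}\le\tau-\eta/2.$$

Since $\sum a_n=\infty$, some $n\ge N$ has $s_n\le\tau-\eta$. By induction, all later terms are at most $\tau-\eta/2$. This contradicts the definition of $\tau$. □

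**Lemma 5.** *Let $\Omega\subset\mathbb N^*$ be nonempty and closed, with $\sigma\Omega\subset\Omega$. Then $\Omega$ carries a $\sigma$-invariant Radon probability measure $\nu$, and*

$$\nu\{\omega\in\Omega:E\in\omega\}\le d^*(E)\quad\text{for every }E\subset\mathbb N.$$

*Proof.* By the Krylov–Bogolyubov theorem, every continuous self-map of a nonempty compact Hausdorff space has an invariant Radon probability measure. The set $U=\{\omega\in\Omega:E\in\omega\}$ is open and closed in $\Omega$. Invariance gives, for every $L\geq1$,

$$\nu(U)=\int_\Omega\frac1L\sum_{k=0}^{L-1}1_U(\sigma^k\omega)\,d\nu=\int_\Omega\lim\nolimits_\omega\frac{|E\cap(n-L,n]|}{L}\,d\nu\le\sup_n\frac{|E\cap[n,n+L)|}{L}.$$

Let $L\to\infty$. □

## 3. Main Results

We first treat the error-free iteration, allowing more than two operators. Let $\Lambda$ be $\{1,\dots,m\}$ or $\{1,2,\dots\}$. Given $u,v_0\in C$, consider

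$$v_{n+1}=J^{A_{i_n}}_{\gamma_n}\big(a_nu+(1-a_n)v_n\big),\qquad n\ge0, \tag{10}$$

where $i_n\in\Lambda$, $a_n\in[0,1]$ and $\gamma_n>0$.

**Theorem 6.** *Assume* (H). *Let $A_i$, $i\in\Lambda$, be accretive operators satisfying the range condition on $C$, with $F=\bigcap_iA_i^{-1}(0)\ne\emptyset$. Suppose that*

(i) *$a_n\to0$ and $\sum a_n=\infty$;*

(ii) *for each $i\in\Lambda$ there is $L_i$ such that any $L_i$ consecutive terms of $(i_n)$ include $i$;*

(iii) *$d^*\{n:\ i_n>M\text{ or }\gamma_n<1/M\}\to0$ as $M\to\infty$.*

*Then the sequence (10) converges strongly to $Q_Fu$.*

Condition (iii) is automatic if $\Lambda$ is finite and $\inf\gamma_n>0$. For infinite $\Lambda$, conditions (ii) and (iii) hold, for example, if $\inf\gamma_n>0$ and $2^{i_n-1}$ is the largest power of $2$ dividing $n+1$.

*Proof.* Put

$$q=Q_Fu,\qquad h=u-q,\qquad T_n=J^{A_{i_n}}_{\gamma_n},\qquad y_n=a_nu+(1-a_n)v_n,$$

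$$s_n=\|v_n-q\|^2,\qquad b_n=\langle h,j(v_n-q)\rangle.$$

By induction, $\|v_n-q\|\le\max\{\|h\|,\|v_0-q\|\}$. In particular, $y_n-v_n\to0$. By (5) and (6),

$$s_{n+1}\le\|y_n-q\|^2\le(1-a_n)^2s_n+2a_n\langle h,j(y_n-q)\rangle\le(1-a_n)s_n+a_n(2b_n+\varepsilon_n),$$

where $\varepsilon_n\to0$.

Suppose, for a contradiction, that $\tau=\limsup s_n>0$. By Lemma 4, the closed set

$$\Omega=\{\omega\in\mathbb N^*:\ \lim\nolimits_\omega s_n=\tau,\ \ \lim\nolimits_\omega b_n\ge\tau/4\}$$

is nonempty.

*Step 1: $\sigma\Omega\subset\Omega$.* Let $\omega\in\Omega$ and $w_n=y_{n-1}-q$. We have $s_n\le\|w_n\|^2=s_{n-1}+o(1)$. Since $\tau$ is the upper limit of $(s_n)$, it follows that

$$\lim\nolimits_\omega\|w_n\|^2=\lim\nolimits_\omega s_{n-1}=\tau. \tag{11}$$

By (8), $\langle w_n-(v_n-q),j(v_n-q)\rangle\ge0$. The two inequalities in (5) therefore give, for $t>0$,

$$s_n+2tb_n\le\|w_n+th\|^2\le\|w_n\|^2+2t\langle h,j(w_n+th)\rangle.$$

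Take limits along $\omega$, use (11), and divide by $2t$. Letting $t\to0$ with the help of (6), we obtain

$$\lim\nolimits_\omega b_n\le\lim\nolimits_\omega\langle h,j(w_n)\rangle=\lim\nolimits_\omega b_{n-1}.$$

Together with (11), this shows that $\sigma\omega\in\Omega$.

*Step 2: penalized centers lie outside $F$.* By (6) and the boundedness of $(v_n)$, there is $r>0$ such that

$$|\langle u-z,j(v_n-z')\rangle-b_n|\le\tau/8\quad\text{for all }n,\text{ whenever }\|z-q\|<r,\ \|z'-q\|<r. \tag{12}$$

Fix $K>\tau/r^2$. For $\omega\in\Omega$ define

$$G_\omega(z)=\lim\nolimits_\omega\|v_n-z\|^2+K\|z-q\|^2,\qquad z\in C.$$

This function is continuous, coercive and strictly convex. By reflexivity it has a unique minimizer $z_\omega$. Put $g(\omega)=G_\omega(z_\omega)$. Then

$$K\|z_\omega-q\|^2\le g(\omega)\le G_\omega(q)=\tau,$$

so $\|z_\omega-q\|<r$. We claim that

$$z_\omega\notin F\quad\text{for every }\omega\in\Omega. \tag{13}$$

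Write $z=z_\omega$ and $z^t=z+t(u-z)\in C$, where $0<t<1$. By minimality and (5),

$$0\le\frac{G_\omega(z^t)-G_\omega(z)}{2t}\le-\lim\nolimits_\omega\langle u-z,j(v_n-z^t)\rangle+K\langle u-z,j(z^t-q)\rangle.$$

For small $t$, (12) shows that $\lim_\omega\langle u-z,j(v_n-z^t)\rangle\ge\tau/8$. Letting $t\to0$ yields

$$\frac{\tau}{8K}\le\langle u-z,j(z-q)\rangle=\langle u-q,j(z-q)\rangle-\|z-q\|^2.$$

If $z$ belonged to $F$, the right side would be nonpositive by (9). This proves (13).

*Step 3: monotonicity of $g$ and the case of equality.* Let

$$E_M=\{n\ge1:\ i_{n-1}>M\text{ or }\gamma_{n-1}<1/M\}.$$

Call $\omega\in\Omega$ *regular* if $E_M\notin\omega$ for some positive integer $M$. For regular $\omega$ there is a unique index $i(\omega)$ with $\{n:i_{n-1}=i(\omega)\}\in\omega$, and $\gamma:=\lim_\omega\gamma_{n-1}$ belongs to $(0,\infty]$. We show that, for regular $\omega$,

$$g(\omega)\le g(\sigma\omega),\quad\text{and equality implies}\quad z_\omega=z_{\sigma\omega}\in A_{i(\omega)}^{-1}(0). \tag{14}$$

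Write $A=A_{i(\omega)}$ and $z=z_{\sigma\omega}$. The limit $z'=\lim_\omega T_{n-1}z$ exists in norm and lies in $C$. Indeed, if $\gamma<\infty$, it equals $J^A_\gamma z$ by (7). If $\gamma=\infty$, it exists and is a zero of $A$ by Lemma 2.

Nonexpansivity gives $\|v_n-T_{n-1}z\|\le\|y_{n-1}-z\|$ and $\|T_{n-1}z-q\|\le\|z-q\|$. Hence

$$\lim\nolimits_\omega\|v_n-z'\|^2\le\lim\nolimits_{\sigma\omega}\|v_n-z\|^2,\qquad\|z'-q\|\le\|z-q\|,$$

and consequently

$$g(\omega)\le G_\omega(z')\le G_{\sigma\omega}(z)=g(\sigma\omega).$$

If equality holds throughout, then $z'=z_\omega$ and $\|z'-q\|=\|z-q\|$. Passing to the limit in (8) gives

$$\|z'-q\|^2\le\langle z-q,j(z'-q)\rangle,$$

so $z'=z$ by Lemma 1. In both cases $\gamma<\infty$ and $\gamma=\infty$, this makes $z$ a zero of $A$. Thus (14) holds.

*Step 4: some center lies in $F$.* By Step 1 we may take a measure $\nu$ on $\Omega$ as in Lemma 5. The set of nonregular points is closed and has measure at most $d^*(E_M)$ for every $M$. By (iii), it is null.

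The function $g$ is bounded. It is also upper semicontinuous, being the infimum of the continuous functions $\omega\mapsto G_\omega(z)$, and so it is Borel measurable. By (14), $g\circ\sigma-g\ge0$ almost everywhere. By invariance, this difference has integral zero. Thus almost every $\omega$ is regular and satisfies $g(\sigma\omega)=g(\omega)$.

Using invariance again, we can choose $\omega$ so that all the points $\sigma^k\omega$, $k\ge0$, have these two properties. Repeated application of (14) gives

$$z_\omega=z_{\sigma^k\omega}\in A_{i(\sigma^k\omega)}^{-1}(0)\quad\text{for all }k\ge0.$$

Fix $i\in\Lambda$. By (ii), the finitely many sets $\{n:i_{n-1-k}=i\}$, $0\le k<L_i$, cover all large integers. One of them belongs to $\omega$, which means that $i(\sigma^k\omega)=i$ for some $k$. Therefore $z_\omega\in A_i^{-1}(0)$.

As $i$ was arbitrary, $z_\omega\in F$, contradicting (13). Hence $\tau=0$. □

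We return to (2), (3). The errors are handled by comparison with the exact sequence, as in [3]. For $0\le k\le n$ put

$$\pi_{k,n}=\prod_{l=k+1}^n(1-\alpha_l)(1-\lambda_l),\qquad\Delta_n=\sum_{k=1}^n\pi_{k,n}\big(\|e_k\|+\|e_k'\|\big).$$

We call $\Delta_n$ the *accumulated error*. Under (4), $\pi_{k,n}\to0$ as $n\to\infty$ for each fixed $k$.

**Theorem 7.** *Assume* (H), *and let $A,B$ be m-accretive with $F=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Suppose that (4) holds, that $\Delta_n\to0$, and that the positive steps $\beta_n,\mu_n$ satisfy*

$$\lim_{\delta\to0^+}d^*\{n:\min(\beta_n,\mu_n)<\delta\}=0. \tag{15}$$

*Then, for all $x_0,u\in X$, the sequence (2), (3) converges strongly to $Q_Fu$. Condition (15) holds in particular when the steps are bounded away from zero.*

*Proof.* Let $(v_n)$ be generated by (2), (3) with zero errors and $v_0=x_0$. It has the form (10) with $C=X$, $A_1=A$, $A_2=B$ and

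$$(i_{2n},a_{2n},\gamma_{2n})=(1,\alpha_n,\beta_n),\qquad(i_{2n-1},a_{2n-1},\gamma_{2n-1})=(2,\lambda_n,\mu_n).$$

Conditions (i)–(iii) of Theorem 6 follow from (4), alternation and (15), respectively. Thus $v_n\to Q_Fu$.

The distances $D_n=\|x_n-v_n\|$ satisfy

$$D_{2n}\le(1-\lambda_n)D_{2n-1}+\|e_n'\|,\qquad D_{2n+1}\le(1-\alpha_n)D_{2n}+\|e_n\|.$$

By induction, $D_{2n+1}\le\pi_{0,n}D_1+\Delta_n\to0$. Since $\|e_n'\|\le\Delta_n$, also $D_{2n}\to0$. □

The converse requires no prior assumption on the space.

**Theorem 8.** *Let $X$ be a real Banach space that is not strictly convex, or not smooth. Then there are bounded linear m-accretive operators $A,B$, points $x_0,u$, and weights satisfying (4) for which the sequence (2), (3), with $\beta_n=\mu_n=1$ and zero errors, does not converge even weakly to a point of $F$.*

*Proof.* Suppose that $w\in X$ and $f\in X^*$ satisfy $\|w\|=\|f\|=f(w)=1$. Then $Px=f(x)w$ is a projection of norm one. Hence $A_{f,w}:=I-P$ is m-accretive, its zero set is $\mathbb Rw$, and its resolvent with step $1$ is $(I+P)/2$.

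Suppose first that $X$ is not strictly convex. Take distinct unit vectors $w_1,w_2$ whose midpoint has norm one, and a norm-one functional $f$ equal to $1$ at that midpoint. Then $f(w_1)=f(w_2)=1$, so $w_1,w_2$ are linearly independent. For $A=A_{f,w_1}$ and $B=A_{f,w_2}$ we have $F=\{0\}$. Both resolvents preserve the value of $f$. With $x_0=u=w_1$ and any weights, $f(x_n)=1$ for all $n$. Thus $(x_n)$ does not converge weakly to $0$.

Suppose next that $X$ is not smooth. There are a unit vector $w$ and distinct norm-one functionals $f_1,f_2$ with $f_1(w)=f_2(w)=1$. These functionals are linearly independent, so we can choose $u$ with $f_1(u)=0$ and $f_2(u)=1$. Let $A=A_{f_1,w}$, $B=A_{f_2,w}$ and $x_0=u$. Writing $(s,t)$ for $sw+tu$, we have

$$J_1^A(s,t)=(s,t/2),\qquad J_1^B(s,t)=(s+t/2,t/2).$$

If $(\alpha_n,\lambda_{n+1})=(\alpha,\lambda)$, the map taking $x_{2n}$ to $x_{2n+2}$ is a contraction of this plane with constant at most $\kappa=(1-\alpha)(1-\lambda)$. It is given by

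$$(s,t)\mapsto(\kappa s+t',t'),\qquad t'=\frac{2\lambda+(1-\lambda)\alpha+\kappa t}{4}.$$

Its fixed point has coordinates

$$t^*=\frac{2\lambda+(1-\lambda)\alpha}{4-\kappa},\qquad s^*=\frac{t^*}{1-\kappa}.$$

As $\alpha\to0$, this point tends to $w/2$ if $\lambda=\alpha$, and to $5w/9$ if $\lambda=2\alpha$.

Choose the weights on successive blocks of indices. On block $k\ge1$, let $\alpha_n=1/(k+2)$. Let $\lambda_{n+1}=\alpha_n$ if $k$ is odd and $\lambda_{n+1}=2\alpha_n$ if $k$ is even. Give the block at least $k+2$ indices, and make it long enough that its last even iterate is within $1/k$ of the corresponding fixed point. Then (4) holds, while $w/2$ and $5w/9$ are both strong cluster points of $(x_n)$. □

Say that $X$ has the *alternating resolvent property* if the error-free sequence (2), (3) converges strongly to a point of $F$ for all m-accretive $A,B$ with $F\ne\emptyset$, all $x_0,u\in X$, all weights satisfying (4), and all steps bounded away from zero.

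**Corollary 9.** (a) *A reflexive space with a uniformly Gâteaux differentiable norm, in particular a uniformly smooth space, has the alternating resolvent property if and only if it is strictly convex.*

(b) *A finite-dimensional normed space has the alternating resolvent property if and only if it is smooth and strictly convex.*

*Proof.* Combine Theorems 7 and 8. For (b), recall that a smooth finite-dimensional space is uniformly smooth. □

**Remark 10.** Theorem 7 contains the main theorem of [3]. Each of the fourteen error conditions used there implies

$$\|e_k\|+\|e_k'\|\le c_k+\varepsilon_k(\alpha_{k-1}+\alpha_k+\lambda_k+\lambda_{k+1}),$$

with $c_k,\varepsilon_k\ge0$, $\sum c_k<\infty$ and $\varepsilon_k\to0$. To deduce that $\Delta_n\to0$, put $\theta_k=1-(1-\alpha_k)(1-\lambda_k)$. Then $\alpha_k,\lambda_k\le\theta_k$, and $\sum_{k=1}^n\theta_k\pi_{k,n}\le1$ by telescoping. For large $k$ we have $\pi_{k,n}\le2\pi_{k-1,n}$, and for $k<n$ we have $\pi_{k,n}\le\pi_{k+1,n}$. Hence, for large $N$,

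$$\sum_{k=N}^n(\theta_{k-1}+2\theta_k+\theta_{k+1})\pi_{k,n}\le6.$$

It follows that $\limsup\Delta_n\le\sum_{k\ge N}c_k+6\sup_{k\ge N}\varepsilon_k$, which tends to zero as $N\to\infty$.

No weaker condition on the norms of the errors suffices for all operators. Take $A=B=0$ and $x_0=u=0$, and let all errors be nonnegative multiples of one unit vector. Then $Q_Fu=0$ and $\|x_{2n+1}\|\ge\Delta_n\inf_k(1-\alpha_k)$, where the infimum is positive by (4).

**Remark 11.** Hypothesis (H) includes spaces with no equivalent uniformly convex norm. Let $X$ be the $\ell^2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_k)$, $k\ge2$. It is reflexive, smooth and strictly convex, and its duality map acts blockwise. Thus (6) holds for finitely supported $h$, and by approximation for all $h$. By (5), the norm is uniformly Gâteaux differentiable. On the other hand, the $k$-th block is $k^{1/k}$-isomorphic to $(\mathbb R^k,\|\cdot\|_\infty)$, so $X$ is not superreflexive.

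Resolvents in this space need not be strongly nonexpansive. Let $P$ retain only the first coordinate of each block, and let $J=(I+P)/2$ be the resolvent of $I-P$ with step $1$. If $\xi_k$ is the vector $(1,1,0,\dots,0)$ in block $k$, then

$$J0=0,\qquad\|\xi_k\|-\|J\xi_k\|\to0,\qquad\|\xi_k-J\xi_k\|=\tfrac12.$$

Thus the strong nonexpansivity required in [2, Theorem 3.1] fails for $J$, whereas Theorem 7 applies to every pair of m-accretive operators on $X$ with a common zero.
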